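# Local adaptivity to inhomogeneous smoothness: the resolution level for every Orlicz norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with varying Hölder smoothness is observed in white noise of level $\varepsilon$. The error at each point is divided by the minimax rate for the smoothness of the function on the $\delta$-neighbourhood of that point. Lepskii and Spokoiny proved, for a fixed $L_p$-norm and for the sup-norm, that the resulting risk can be kept bounded exactly when $\delta$ is at least of the order of the bandwidth for the highest smoothness.

We determine the order of this minimax risk for every Orlicz norm and every $\delta\in[\varepsilon^2\ln\frac1\varepsilon,1]$, with constants independent of the norm. The answer contains a further term, which is bounded in the two known cases but not in general. For exponential norms, and for $L_p$ with $1\ll p\ll\ln\frac1\varepsilon$, the resolution level is therefore of larger order than the bandwidth. We characterize the fixed norms of at most Gaussian growth for which the two orders agree. In the original theorems we find the sharp dependence of the constants on $p$, and the best constant in the sup-norm lower bound.

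## 1. Introduction

Let a function $f$ be observed in the model
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t).$$
If $f$ is smooth in some places and rough in others, a good estimator should have at each place the accuracy that the smoothness there allows.

Lepskii and Spokoiny [9] turned this requirement into a minimax problem. They attach to $t$ the Hölder exponent $\beta_f(t,\delta)\le\beta^*$ of $f$ on $[t-\delta,t+\delta]$, divide the error at $t$ by the corresponding minimax rate, and take a norm of the quotient. The *resolution level* is the smallest $\delta$ for which this risk can stay bounded. Let $\kappa$ be the bandwidth for smoothness $\beta^*$, and let $\delta=a\kappa$ with fixed $a\le1$. Their theorems say that the minimax risk, on the scale of the norm, is of order $a^{-1/2}$, both for fixed $p<\infty$ and for $p=\infty$. In both cases the resolution level is $\kappa$.

The lower bound $a^{-1/2}$ expresses that a short interval contains too little information. We show that there is a second obstruction, caused by adaptation, and that the two together determine the risk.

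The second obstruction arises as follows. Suppose that each interval of length about $\delta$ either contains one narrow bump, with signal-to-noise ratio $x$, or contains nothing. An estimator that ignores the bumps errs on their supports. An estimator that keeps them also produces false bumps, with frequency about $e^{-cx^2}$, and these errors are divided by the much smaller rate for smoothness $\beta^*$. Let $D$ be the smaller of these two costs for the least favourable bump. Our main result is that, for every Orlicz norm,
$$\text{minimax risk}\ \asymp\ 1+a^{-1/2}+D .$$

The term $D$ is bounded at both ends of the $L_p$ scale when $a\asymp1$, but not in between. For $p=(\ln\frac1\varepsilon)^{1/2}$ and $\delta=\kappa$ the risk grows like $(\ln\frac1\varepsilon)^{\beta^*/(4\beta^*+2)}$. For the norm generated by $\exp(u^\alpha)$, a bounded risk requires $\delta/\kappa$ to exceed every power of $\ln\frac1\varepsilon$.

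Later work has developed local adaptation in several directions.

- Lepski, Mammen and Spokoiny [10] and Lepski and Spokoiny [11] select the bandwidth pointwise.
- Gach, Nickl and Spokoiny [5] and Ročková and Rousseau [14] bound the locally normalized sup-norm. See also [13] for confidence bands and [16] for regression trees.
- Schmidt-Hieber [15] treats all $L_p$-losses with one estimator, under global smoothness.
- The closest result after [9] is that of Cai and Low [2], who find the cost of adaptation for the squared error averaged over one shrinking neighbourhood.

We know of no earlier determination of the risk of [9] that is uniform in $p$ or covers other norms.

Our lower bound repeats over many intervals the two-point argument of Lepskii [7]; see also Brown and Low [1]. Our estimator applies the comparison scheme of [7, 8] twice. As in [10], larger errors are guarded by higher thresholds. The difference is that two estimators are compared through the *length of the set* where they differ by a given amount, separately for each amount. Counting exceedances at many thresholds is familiar from sparse detection [4]. The exact sup-norm constant is obtained by the method of Korostelev [6] and Donoho [3].

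Section 2 contains the definitions, the results and the estimator. All proofs are in Section 3.

## 2. Definitions and main results

### 2.1. Local smoothness

Fix $\beta^*>0$ and $L>0$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, write $f\in\Sigma(\beta,L,I)$ if $|f^{(k)}(s)-f^{(k)}(t)|\le L|s-t|^{\beta-k}$ for all $s,t\in I$.

**Definition 1** ([9]). Put
$$\beta_f(t,\delta)=\max\{\beta\in(0,\beta^*]:\ f\in\Sigma(\beta,L,[t-\delta,t+\delta])\}.$$
The class $\Sigma(\delta)$ consists of those $f$ for which this set is nonempty at every $t\in[0,1]$.

The maximum exists because the Hölder inequality is preserved when $\beta_n\uparrow\beta$. No positive lower bound on $\beta_f$ is assumed.

### 2.2. The model, the norms and the risk

The process $X$ is observed on $[-1,2]$. Let $\Phi:[0,\infty)\to[0,\infty]$ be convex and left-continuous, with $\Phi(0)=0$, $\Phi(1)\le1$, and $\Phi(u)>1$ for $u>1$. Define
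$$\|g\|=\inf\Big\{\lambda>0:\int_0^1\Phi(|g(t)|/\lambda)\,dt\le1\Big\}.$$
The conditions at $u=1$ only normalize the norm so that $\|1\|=1$. The choice $\Phi(u)=u^p$ gives $L_p$. The function equal to $0$ on $[0,1]$ and to $\infty$ elsewhere gives $L_\infty$. We allow $\Phi$ to depend on $\varepsilon$.

Let $\nu(u)$ be the norm of the indicator of a set of length $u\le1$, and put $\nu(u)=1$ for $u>1$. The definition and convexity give
$$\nu(u)\le 1/y\iff\Phi(y)\le 1/u\quad(u\le1),\qquad \nu(su)\le s\,\nu(u)\quad(s\ge1).\tag{2.1}$$
They also give $\|g\|\le1+\int_0^1\Phi(|g|)$, and $\Phi(u)\ge u$ for $u>1$.

Throughout,
$$\Lambda=\ln\frac1\varepsilon,\qquad r=r(\beta)=\frac{2\beta}{2\beta+1},\qquad r^*=r(\beta^*),\qquad \gamma=\frac{1-r^*}2,\qquad m=\lceil\beta^*\rceil-1 .$$
The variable $x$ ranges over $[1,\sqrt\Lambda]$, so that $\varepsilon x\le\sqrt\varepsilon$. A bump of smoothness $\beta$ and signal-to-noise ratio $x$ has height and width
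$$H=H(\beta,x)=(\varepsilon x)^r,\qquad h=h(\beta,x)=(\varepsilon x)^{2(1-r)}.$$
These satisfy
$$H=h^\beta=\varepsilon x/\sqrt h,\qquad h\le\varepsilon^{2\gamma}.\tag{2.2}$$

Define the rate $\varphi$ and the top bandwidth $\kappa$ by
$$G(s)=\sup_x x^s\nu(e^{-x^2}),\qquad \varphi(\beta)=\varepsilon^rG(r),\qquad\varphi^*=\varphi(\beta^*),\qquad \kappa=\Big(\frac{\varepsilon G(1)}{\varphi^*}\Big)^2 .$$
Then
$$G(s)\ge1/e,\qquad \varphi(\beta')\le\varepsilon^{(r(\beta')-r(\beta))/2}\varphi(\beta)\quad(\beta'\ge\beta).\tag{2.3}$$
For $L_\infty$, $\varphi$ and $\kappa$ are exactly the rate and the resolution level of [9]. For a fixed $L_p$ they agree with those of [9] up to constants. Remark 2 shows that $\varphi$ is the right normalization in general.

**Definition 2.** For $q\ge1$ the minimax $\delta$-local risk is
$$\mathcal R_q(\delta)=\inf_{\tilde f}\ \sup_{f\in\Sigma(\delta)}\Big(E_f\Big\|\frac{\tilde f-f}{\varphi(\beta_f(\cdot,\delta))}\Big\|^q\Big)^{1/q}.$$

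It is nondecreasing in $q$ and nonincreasing in $\delta$.

### 2.3. Main results

Put $a=\delta/\kappa$. The cost of missing bumps and the cost of false bumps are
$$D_1(\beta,x)=\frac{H\,\nu(h/\delta)}{\varphi(\beta)},\qquad D_2(\beta,x)=\frac{H\,\nu(e^{-x^2})}{\varphi^*}.$$
Define
$$D=\sup_{0<\beta\le\beta^*}\ \sup_{x}\ \min\{D_1(\beta,x),D_2(\beta,x)\},\qquad \Gamma=1+a^{-1/2}+D .$$

From now on $\varepsilon\le\varepsilon_0(\beta^*)$ and $\varepsilon^2\Lambda\le\delta\le1$.

**Theorem 1.** *There is $c=c(\beta^*,L)>0$ such that, for every $\Phi$, $\varepsilon$ and $\delta$,*
$$\mathcal R_1(\delta)\ge c\,\Gamma .$$

**Theorem 2.** *For each $q\ge1$ there is $C=C(\beta^*,L,q)$ such that, for every $\Phi$, $\varepsilon$ and $\delta$,*
$$\mathcal R_q(\delta)\le C\,\Gamma .$$
*The bound is attained by the estimator of Section 2.4.*

**Remark 1.** The theorems give the resolution level explicitly. By (2.2),
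$$D_2(\beta,x)\le\sqrt{\kappa/h}=a^{-1/2}\sqrt{\delta/h}.\tag{2.4}$$
Together with (2.1), this shows that $\max(a^{-1/2},D)\le A$ if and only if
$$\delta\ \ge\ \max\Big(\frac{\kappa}{A^2},\ \sup\Big\{h\,\Phi\Big(\frac{H}{A\varphi(\beta)}\Big):\ \Phi\Big(\frac H{A\varphi^*}\Big)>e^{x^2}\Big\}\Big),$$
where the supremum is over $(\beta,x)$. The risk stays bounded exactly when this holds for some fixed $A$.

**Remark 2.** Section 3.1 shows that $\Gamma\le C$ for $\delta>\varepsilon^\gamma$. Theorem 2 with $\delta=1$ and Lemma 2(i) below then identify $\varphi(\beta)$ as the minimax rate on $\Sigma(\beta,L,[-1,2])$. Thus $\Gamma$ is the price of locality alone.

We now evaluate $\Gamma$. In the corollaries $q$ is fixed.

**Corollary 1.** *For $L_p$ put $P=\min(p,\Lambda)$ and $M=\min(P,\Lambda/P)$. Uniformly in $1\le p\le\infty$, one has $\varphi(\beta)\asymp(\varepsilon\sqrt P)^r$, $\kappa\asymp(\varepsilon^2P)^{1/(2\beta^*+1)}$, and*
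$$\mathcal R_q(\delta)\asymp1+a^{-1/2}+(1+a)^{-1/p}\,M^{\beta^*/(2\beta^*+1)}.$$

For fixed $p$ with $q=p$, and for $p=\infty$ with $q=1$, this gives Theorems 1–4 of [9]. It also shows that $\kappa$ is the resolution level only if $M$ stays bounded.

**Corollary 2.** *Let $\alpha>0$ and $\nu(u)\asymp(\ln\frac eu)^{-1/\alpha}$, as is the case when $\Phi(u)$ grows like $\exp(u^\alpha)$. Put $\theta=\min\{1,\alpha\beta^*/(2\beta^*+1)\}$. For $a\ge1$, with constants depending also on the norm,*
$$\mathcal R_q(\delta)\asymp1+\Big(\frac{\Lambda^\theta}{\ln(a\Lambda)}\Big)^{1/\alpha}.$$
*Hence the risk stays bounded as $\varepsilon\to0$ if and only if $\delta\ge\kappa\exp(c\Lambda^\theta)$ for some $c>0$ and all small $\varepsilon$.*

**Corollary 3.** *Let $\Phi$ be fixed, with $\Phi(c_0u)\le e^{u^2}$ for some $c_0>0$ and all $u\ge1$. Then $\varphi(\beta)\asymp\varepsilon^r$ and $\kappa\asymp\varepsilon^{2/(2\beta^*+1)}$. The risk at $\delta=\varepsilon^{2/(2\beta^*+1)}$ stays bounded as $\varepsilon\to0$ if and only if, for some $c>0$,*
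$$\Phi\Big(cu\sqrt{\Phi(cu^{r^*})}\Big)\le e^{u^2}\qquad\text{for all }u\ge1.\tag{2.5}$$

Condition (2.5) restricts the growth of $\Phi$ composed with itself. It holds for growth $\exp((\ln u)^A)$ with any $A>1$. It fails for growth $\exp(u^\alpha)$ with any $\alpha>0$.

The last two theorems concern precisely the risks of [9], where the constants were left unspecified. For $p<\infty$ that risk is
$$R^{(p)}(\tilde f,\delta)=\sup_{f\in\Sigma(\delta)}E_f\int_0^1\Big|\frac{\tilde f(t)-f(t)}{\varepsilon^{r(\beta_f(t,\delta))}}\Big|^pdt .$$

**Theorem 3** ($p<\infty$). *Let $p\ge1$, $0<b\le1$ and $\delta=b\,\varepsilon^{2/(2\beta^*+1)}$. For $\varepsilon\le\varepsilon_0(\beta^*,p,b)$,*
$$\inf_{\tilde f}R^{(p)}(\tilde f,\delta)^{1/p}\asymp\sqrt{p/b}+p^{2\beta^*/(2\beta^*+1)},$$
*with constants depending only on $\beta^*$ and $L$.*

Let $e_0,\dots,e_m$ be the orthonormal Legendre polynomials on $[-1,1]$. Put $Q(u)=\sum_ie_i(0)e_i(u)$ and $k_m^2=Q(0)=\int_{-1}^1Q^2$. For instance, $k_m^2=1/2$ if $\beta^*\le2$.

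**Theorem 4** ($p=\infty$). *Let $\varepsilon\to0$, $a\le1$ and $\delta/(\varepsilon^2\Lambda)\to\infty$. Put $S_\varepsilon=k_m\sqrt{2\ln(1/\delta)/(a\Lambda)}$. Then*
$$(1-o(1))S_\varepsilon\le\mathcal R_1(\delta)\le(1+o(1))S_\varepsilon+C(\beta^*,L).$$
*In particular $\mathcal R_1(\delta)\sim S_\varepsilon$ if $a\to0$. The best constant $C_1'$ in the lower bound $C_1'/\sqrt a$ of [9, Theorem 2] is $2k_m/\sqrt{2\beta^*+1}$.*

### 2.4. Construction of the estimator

The parameters are a number $T_0\ge\varepsilon/\sqrt\delta$ and positive numbers $y_j$, $j\ge2$. They are chosen in the proofs. Put $T_j=2^jT_0$.

Divide $[0,1]$ into intervals $I$ of length $\Delta=1/\lceil1/\delta\rceil\in[\delta/2,\delta]$. The construction is carried out on each $I$ separately.

For each $k\ge0$ with $\ell_k=2^{-k}\Delta\ge\varepsilon^2/2$, divide $I$ into $2^k$ cells of length $\ell_k$. Let $\bar f_k$ be the orthogonal projection estimator onto the functions that are polynomials of degree at most $m$ on each cell. Write $\xi_k=\bar f_k-E_f\bar f_k$.

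The projection has norm at most $m+1$ in $L_\infty$. Taylor's formula therefore gives, with $B_0=(m+2)L$,
$$|E_f\bar f_k-f|\le B_0\ell_k^\beta\ \text{ on }I,\qquad f\in\Sigma(\beta,L,I),\ \beta\le\beta^*.\tag{2.6}$$

Put $z_{jk}=T_j^2\ell_k/\varepsilon^2$. Call one of these levels $k$ *$j$-admissible* if $z_{jk}\ge1/2$. Level $0$ is always admissible. On a cell, $\sup|\xi_k|$ is at most $(m+1)\varepsilon\ell_k^{-1/2}$ times a $\chi_{m+1}$ variable. So there is $B_1=B_1(m)$ such that, at each $j$-admissible level,
$$P\Big(\sup_{\text{cell}}|\xi_k|>B_1T_j\Big)\le e^{-6z_{jk}}.\tag{2.7}$$

Put $B=B_0+B_1$, and define the nonincreasing function
$$v_j(z)=\Delta e^{-z}\,1(z\le3\Lambda)+\varepsilon^2y_jT_j^{-2}\,1(z\le y_j).$$

*First selection.* For each $j\ge2$, let $\hat k_j$ be the smallest $j$-admissible $k$ such that
$$\big|\{t\in I:|\bar f_k(t)-\bar f_l(t)|>2BT_j\}\big|\le2v_j(z_{jl})\quad\text{for all $j$-admissible }l>k.\tag{2.8}$$
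Put $g_j=\bar f_{\hat k_j}$.

*Second selection.* For $t\in I$ put $\hat f(t)=g_{\hat\jmath(t)}(t)$, where
$$\hat\jmath(t)=\min\{j\ge2:\ |g_j(t)-g_i(t)|\le6BT_i\ \text{ for all }i>j\}.$$
This set is nonempty, since there are only finitely many $\bar f_k$.

## 3. Proofs of the theorems

Unless stated otherwise, $c$ and $C$ depend only on $\beta^*$ and $L$, and in Section 3.2 also on $q$.

### 3.1. Proof of Theorem 1

For later use we allow any positive nonincreasing normalization $\psi$. Write
$$\rho(\tilde f,f)=E_f\big\|(\tilde f-f)/\psi(\beta_f(\cdot,\delta))\big\| .$$

**Lemma 1.** *Let $s>0$ and $N\ge e^s/16$. Let $u_1,\dots,u_N$ have disjoint supports in $[0,1]$, with $\int u_n^2=\varepsilon^2\mu^2$ and $0<\mu\le\sqrt s$. Suppose that $u_n=A>0$ on a set $E_n$ of length $w$. Suppose also that each $f_\vartheta=\sum\vartheta_nu_n$, $\vartheta\in\{0,1\}^N$, lies in $\Sigma(\delta)$ and satisfies $\psi(\beta_{f_\vartheta}(\cdot,\delta))\le\psi_{\vartheta_n}$ on $E_n$, for two numbers $\psi_0,\psi_1$. Then, for every estimator,*
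$$\max_\vartheta\rho(\tilde f,f_\vartheta)\ge cA\min\Big\{\frac{\nu(Nw)}{\psi_1},\frac{\nu(Nwe^{-s})}{\psi_0}\Big\}.$$

*Proof.* By the Paley–Zygmund inequality, a sum $Z$ of independent indicators satisfies
$$P(Z\ge EZ/2)\ge \frac{EZ}{4(1+EZ)}.\tag{3.1}$$

Let $\vartheta$ be uniform, and put $Y_n=(\varepsilon^2\mu)^{-1}\int u_n\,dX$. Given $\vartheta$, the $Y_n$ are independent $N(\vartheta_n\mu,1)$. Given $X$, the $\vartheta_n$ are independent with log-odds $\mu Y_n-\mu^2/2$.

Call $n$ *doubtful* if $\mu\le Y_n\le\mu+1$. These events are independent, and each has probability at least $1/6$. By (3.1), with probability at least $c$ there are at least $N/12$ doubtful indices. For a doubtful index the log-odds lie in $[0,s+1/2]$, so
$$P(\vartheta_n=1\mid X)\ge1/2,\qquad P(\vartheta_n=0\mid X)\ge e^{-s}/4 .$$

Put $\tilde\vartheta_n=1$ if $\tilde f\ge A/2$ on at least half of $E_n$, and $\tilde\vartheta_n=0$ otherwise. At least half of the doubtful indices share one value of $\tilde\vartheta_n$. Apply (3.1), conditionally on $X$, to the errors among these indices. We find that, with probability at least $c$, one of the following holds:

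- at least $N/96$ indices have $(\vartheta_n,\tilde\vartheta_n)=(1,0)$;
- at least $Ne^{-s}/192$ indices have $(\vartheta_n,\tilde\vartheta_n)=(0,1)$.

Each error forces $|\tilde f-f_\vartheta|\ge A/2$ on at least half of $E_n$. The assertion follows from (2.1). □

**Lemma 2.** *For all $\beta\le\beta^*$, all $x$ and every estimator, $\sup_{f\in\Sigma(\delta)}\rho(\tilde f,f)$ is at least $c$ times each of the following quantities:*

*(i) $H\nu(e^{-x^2})/\psi(\beta)$, even if $f$ is restricted to $\Sigma(\beta,L,\mathbb R)$;*

*(ii) $\varepsilon x\,\nu(e^{-x^2})/(\sqrt\delta\,\psi(\beta^*))$, provided $\delta\le\varepsilon^\gamma$;*

*(iii) $H\min\{\nu(h/\delta)/\psi(\beta),\ \nu(e^{-\gamma x^2}h/\delta)/\psi(\beta^*)\}$, provided $h\le\delta\le\varepsilon^\gamma$.*

*Proof.* Fix a smooth $\omega$ with values in $[0,1]$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. The $k$-th derivative of a sum of disjointly supported translates of $\omega(\cdot/l)$ is bounded by $Cl^{-k}$ for $k\le m+1$. Hence the sum belongs to $\Sigma(\beta',Cl^{-\beta'},\mathbb R)$ for every $\beta'\in(0,\beta^*]$.

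We apply Lemma 1 with $s=\gamma x^2$, so that $e^s\le\varepsilon^{-\gamma}$. Take $u_n=A\,\omega((\cdot-t_n)/l)$, where $t_n=(n-\frac12)d$ and $n\le N=\lfloor1/d\rfloor$. In each case below $d\le8\varepsilon^\gamma\le1$, so $N\ge e^s/16$. The constant $c_0=c_0(\beta^*,L)$ is chosen small enough to give $\mu^2\le s$ and the stated Hölder conditions.

(i) Take $l=d=h$, $A=c_0H$ and $w=h/2$. By (2.2), every $f_\vartheta$ lies in $\Sigma(\beta,L,\mathbb R)$. We may take $\psi_0=\psi_1=\psi(\beta)$, and $Nw\asymp1$.

(ii) Take $l=d=8\delta$, $A=c_0\varepsilon x/\sqrt\delta$ and $E_n=[t_n-\delta,t_n+\delta]$. Since $A\le c_0$, every $f_\vartheta$ lies in $\Sigma(\beta',L,\mathbb R)$ for sufficiently small $\beta'>0$. Each $f_\vartheta$ is constant on the $\delta$-neighbourhood of $E_n$. So we may take $\psi_0=\psi_1=\psi(\beta^*)$, and again $Nw\asymp1$.

(iii) Take $l=h$, $d=4\delta$, $A=c_0H$ and $w=h/2$. As in (i), we may take $\psi_1=\psi(\beta)$. If $\vartheta_n=0$, then $f_\vartheta$ vanishes on the $\delta$-neighbourhood of $E_n$, so we may take $\psi_0=\psi(\beta^*)$. Here $Nw\asymp h/\delta$. □

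Now take $\psi=\varphi$. Part (i) with $\beta=\beta^*$, maximized over $x$, gives $\mathcal R_1\ge c$.

If $\delta\le\varepsilon^\gamma$, part (ii) gives $\mathcal R_1\ge ca^{-1/2}$. If $\delta>\varepsilon^\gamma$, then $\varepsilon x/\sqrt\delta\le H(\beta^*,x)$ for all $x$ by (2.2). Hence $a\ge1$, and the same bound holds.

It remains to show that $\min(D_1,D_2)\le C\mathcal R_1$ for each pair $(\beta,x)$. There are three cases.

1. If $h>\delta$, then $D_2\le a^{-1/2}$ by (2.4).
2. If $h/\delta\le e^{-\gamma x^2}$, put $x'=\max(1,\sqrt\gamma\,x)$. Then $\nu(h/\delta)\le e\,\nu(e^{-x'^2})$ and $H(\beta,x)\le\gamma^{-1/2}H(\beta,x')$. Hence $D_1\le e\gamma^{-1/2}$. By (2.2), every pair falls under this case when $\delta>\varepsilon^\gamma$.
3. If $e^{-\gamma x^2}<h/\delta\le1$, then $\delta\le\varepsilon^\gamma$ and $e^{-\gamma x^2}h/\delta\ge e^{-x^2}$. Part (iii) gives the bound.

This proves Theorem 1. □

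### 3.2. Proof of Theorem 2

We first analyse the estimator for arbitrary $T_0$ and $(y_j)$. Fix $f\in\Sigma(\delta)$ and an interval $I$ of the partition. Let $\beta=\beta_I$ be the largest exponent in $(0,\beta^*]$ with $f\in\Sigma(\beta,L,I)$. Since $\Delta\le\delta$,
$$\beta_f(t,\delta)\le\beta_I\qquad(t\in I).\tag{3.2}$$

Let $j_I$ be the least $j\ge2$ with $T_j\ge\varepsilon^r$. For $j\ge j_I$ put
$$z_j=\tfrac12\min\big\{T_j^2\delta/\varepsilon^2,\ (T_j/\varepsilon^r)^{2/r}\big\}.$$
Then
$$z_j\ge\tfrac12\,4^{j-j_I},\qquad T_j=\max\Big\{\varepsilon\sqrt{2z_j/\delta},\ (\varepsilon\sqrt{2z_j})^r\Big\}.\tag{3.3}$$

Write $\|\cdot\|_I$ for the Orlicz norm under the uniform probability on $I$. The definition gives $\|g\|\le\max_I\|g\|_I$.

**Lemma 3.** *There are events $F_{j,I}$ with $P(F_{j,I})\le e^{-y_j}$, and random sets $A_j',A_j''\subset I$, $j\ge j_I$, with*
$$|A_j'|\le3\Delta e^{-z_j}1(z_j\le3\Lambda),\qquad |A_j''|\le3\varepsilon^2y_jT_j^{-2}1(z_j\le y_j),$$
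*such that on $I$*
$$|\hat f-f|\le C\,(T_0+\varepsilon^r+U+V'+V'').$$
*Here $U=\sup_{j\ge2}T_j1(F_{j,I})$, $V'=\sup_jT_j1_{A_j'}$ and $V''=\sup_jT_j1_{A_j''}$. Moreover,*
$$\|V'\|_I\le C\big(\varphi(\beta)+\varepsilon G(1)/\sqrt\delta\big).\tag{3.4}$$
*The constants depend only on $\beta^*$ and $L$.*

*Proof.* Fix $j$ and a $j$-admissible level $k$, and write $z=z_{jk}$. Call a cell *noisy* if $\sup|\xi_k|>B_1T_j$ on it. The cells of one level are independent. Let $n$ be the least integer exceeding $\max(2^ke^{-z},y_j/z)$. By (2.7) and $z\ge1/2$, the probability of at least $n$ noisy cells is at most
$$(e\,2^ke^{-6z}/n)^n\le e^{(1-5z)n}\le e^{-3zn}\le e^{-2z-y_j}.$$
Let $F_{j,I}$ be the union of these events over the admissible levels. The values of $z$ form a geometric progression with ratio $2$ and are at least $1/2$. Therefore $P(F_{j,I})\le e^{-y_j}$.

Outside $F_{j,I}$, the noisy cells of level $k$ have total length at most
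$$\ell_k\lfloor2^ke^{-z}\rfloor+\ell_k\lfloor y_j/z\rfloor\le v_j(z).$$
Here we used $2^k\le2\varepsilon^{-2}\le e^{3\Lambda}$.

Now let $j\ge j_I$, and let $k$ be the least nonnegative integer with $(2^{-k}\Delta)^\beta\le T_j$. Then
$$\ell_k\ge\tfrac12\min(\delta,T_j^{1/\beta})\ge\varepsilon^2/2,\qquad z_{jk}\ge z_j\ge1/2 .$$
So $k$ is a $j$-admissible level. By (2.6), at every admissible level $l\ge k$ we have $|\bar f_l-f|\le BT_j$ off the noisy cells.

Outside $F_{j,I}$, the level $k$ therefore satisfies (2.8), and $\hat k_j\le k$. Comparing $g_j$ with $\bar f_k$, we see that
$$A_j=\{t\in I:|g_j(t)-f(t)|>3BT_j\}$$
has length at most $3v_j(z_j)$. Split it into $A_j'$ and $A_j''$ according to the two terms of $v_j$. On $F_{j,I}$ take both sets empty. Since $g_j-f$ is continuous on each cell, $A_j$ is empty whenever it is null. A part with allowed length zero can thus be taken empty, so our $L_\infty$ bounds also hold for the ordinary supremum.

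For $t\in I$, let $j$ be the least index $\ge j_I$ such that $t\notin A_i$ for all $i\ge j$. Then $|g_j(t)-g_i(t)|\le6BT_i$ for $i>j$. Hence $\hat\jmath(t)\le j$ and $|\hat f(t)-f(t)|\le9BT_j$. If $j=j_I$, then $T_j\le4T_0+2\varepsilon^r$. Otherwise $t\in A_{j-1}$, and $T_j\le2(U+V'+V'')(t)$. This proves the pointwise bound.

For (3.4), put $S=\varphi(\beta)+\varepsilon G(1)/\sqrt\delta$. If $z_j\le3\Lambda$, take $x^2=\max(1,z_j/3)$. By (3.3), $T_j\nu(e^{-x^2})\le3S$. By (2.1), $\Phi(T_j/3S)\le e^{1+z_j/3}$. Consequently
$$\frac1\Delta\int_I\Phi(V'/3S)\le3e\sum_je^{-2z_j/3}\le C .\qquad\square$$

**Choice of the parameters.** For $j\ge2$ put
$$x_j^2=\min\{\Lambda,\ln\Phi(2^j)\},\qquad y_j=3q(x_j^2+j),\qquad T_0=K\Gamma\varphi^*,$$
where $K=K(q)\ge3$ is fixed below. We have $x_j^2\ge\min(\Lambda,j\ln2)\ge1$. Also $\Gamma\varphi^*\ge\varepsilon G(1)/\sqrt\delta$, so $T_0\ge\varepsilon/\sqrt\delta$ as required. By (2.3) and (3.4),
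$$T_0+\varepsilon^r+\|V'\|_I\le C\Gamma\varphi(\beta_I).\tag{3.5}$$

**The term $U$.** Regard $U$ as a function on $[0,1]$, constant on each $I$. Let $\pi_j$ be the proportion of intervals $I$ for which $F_{j,I}$ occurs. Let $J$ be the set of $j\ge2$ with $\Phi(2^j)\le e^\Lambda$. Use $\|g\|\le1+\int\Phi(|g|)$ for the indices in $J$, and the triangle inequality for the others. This gives
$$\|U\|/T_0\le1+\sum_{j\in J}e^{x_j^2}\pi_j+\sum_{j\notin J}2^j\,1(\pi_j>0).$$
For $j\in J$ we have $(E\pi_j^q)^{1/q}\le(E\pi_j)^{1/q}\le e^{-3x_j^2-3j}$. For $j\notin J$ we have $x_j^2=\Lambda$, so $P(\pi_j>0)\le2\varepsilon^{-2}e^{-y_j}\le2\varepsilon e^{-3qj}$. Minkowski's inequality yields
$$(E\|U\|^q)^{1/q}\le CT_0.\tag{3.6}$$

**The term $V''$.** Call $j\ge j_I$ *active* if $z_j\le y_j$. Only active indices contribute to $V''$, and we may assume there is one.

Since $T_0\ge\varepsilon$, we have $j_I\le2+2\Lambda$. By (3.3), an active $j$ satisfies $4^{j-j_I}\le6q(\Lambda+j)$, so $j\le C\Lambda$. It follows that
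$$y_j\le C_0x_j^2\qquad\text{for active }j,\tag{3.7}$$
where $C_0\ge1$ depends only on $q$, and not on $K$. Fix $K>\max(3,\sqrt{2C_0})$.

We attach a bump to each active $j$. Since $\Phi(2^j)\ge e^{x_j^2}$, convexity and (2.1) give $\nu(e^{-x_j^2})\ge2^{-j}$. In other words,
$$T_j\,\nu(e^{-x_j^2})\ge K\Gamma\varphi^*.\tag{3.8}$$
The definitions of $\Gamma$ and $\varphi^*$ then imply
$$T_j\ge K\max\{\varepsilon x_j/\sqrt\delta,\ (\varepsilon x_j)^{r^*}\}.$$
On the other hand, (3.3) and (3.7) give
$$T_j<K\max\{\varepsilon x_j/\sqrt\delta,\ (\varepsilon x_j)^{r}\}.$$
Therefore $(\varepsilon x_j)^{r^*}\le T_j/K<(\varepsilon x_j)^r$. So there is $\beta_j\in[\beta,\beta^*]$ with $T_j=KH(\beta_j,x_j)$.

Write $r_j=r(\beta_j)$ and $h_j=h(\beta_j,x_j)=K^2\varepsilon^2x_j^2/T_j^2$. By (3.7), $|A_j''|/\Delta\le3h_j/\delta$.

Inequality (3.8) says that $D_2(\beta_j,x_j)\ge\Gamma>D$. By the definition of $D$, we must have $D_1(\beta_j,x_j)\le D$, that is,
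$$T_j\,\nu(h_j/\delta)\le KD\,\varphi(\beta_j).\tag{3.9}$$

It remains to sum these bounds without a logarithmic loss. Call an active $j$ a *record* if $h_j>h_i$ for all active $i>j$. For every active $j$ there is a record $i\ge j$ with $h_i\ge h_j$. Since $T_j=2^{j-i}T_i$, we obtain
$$\|V''\|_I\le3\sum_{j\text{ active}}T_j\nu(h_j/\delta)\le6\sum_{j\text{ record}}T_j\nu(h_j/\delta)\le6KD\sum_{j\text{ record}}\varphi(\beta_j).$$

Let $i$ be the largest active index and $j<i$ a record. Put $d=(i-j)\ln2$ and $\lambda_j=-\ln(\varepsilon x_j)\in(0,\Lambda]$. The relation $T_i/T_j=e^d$ reads $r_j\lambda_j-r_i\lambda_i=d$. The inequality $h_j>h_i$ then reads $\lambda_j-\lambda_i<d$. Hence
$$(r_j-r_i)\lambda_j=d-r_i(\lambda_j-\lambda_i)\ge(1-r^*)d=2\gamma d .$$
By (2.3), $\varphi(\beta_j)\le2^{-\gamma(i-j)}\varphi(\beta_i)\le2^{-\gamma(i-j)}\varphi(\beta)$. The sum over records is thus geometric, and
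$$\|V''\|_I\le CD\,\varphi(\beta_I).\tag{3.10}$$

**Conclusion.** Lemma 3, together with (3.2), (3.5) and (3.10), gives for every realization
$$\Big\|\frac{\hat f-f}{\varphi(\beta_f(\cdot,\delta))}\Big\|\le C\Gamma+C\,\frac{\|U\|}{\varphi^*}.$$
Theorem 2 now follows from (3.6). □

### 3.3. Proofs of the corollaries

*Corollary 1.* Here $\nu(u)=u^{1/p}$ for $u\le1$, and $e^{-1}P^{s/2}\le G(s)\le P^{s/2}$ for $0\le s\le1$. This gives $\varphi$ and $\kappa$.

Put $z=x/\sqrt P$. Then $D_1\le ez^r$, so pairs with $z\le1$ contribute at most $e$ to $D$. This settles $p\ge\Lambda$.

Let $p<\Lambda$ and $1\le z\le\sqrt{\Lambda/p}$. Put $\tau=(\varepsilon\sqrt p)^{r-r^*}$. Then
$$D_1\asymp z^r\min\Big\{1,\frac{z^{2(1-r)}}{a\tau^2}\Big\}^{1/p},\qquad D_2\asymp z^r\tau e^{-z^2}.$$
If $\tau\le e^{z^2/2}$, then $D_2\le C$. Otherwise
$$D_1\le Cz^{r^*}\min\{1,e^{-z^2/2}/a\}^{1/p}.$$
If $z^2\le4\ln(1/a)$, this is at most $Ca^{-1/2}$. If not, it is at most
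$$C(1+a)^{-1/p}z^{r^*}e^{-z^2/(4p)}\le C(1+a)^{-1/p}M^{r^*/2}.$$

For the lower bound choose $z^2=M$ and $\tau=e^M$. Since $M\le\sqrt\Lambda$, this requires only $0<r^*-r\le2/\sqrt\Lambda$. So the choice is possible, and $z^r\asymp M^{r^*/2}$. Since $M\le p$, both $D_1$ and $D_2$ are at least $c(1+a)^{-1/p}M^{r^*/2}$. □

*Corollary 2.* Put $\eta=\theta/\alpha<1/2$. We have $G(s)\asymp\Lambda^{(s/2-1/\alpha)_+}$, so $H/\varphi(\beta)\le C\Lambda^\eta$.

If $\delta/h\ge(a\Lambda)^\eta$, then $D_1\le C\Lambda^\eta(\ln a\Lambda)^{-1/\alpha}$. Otherwise (2.4) gives $D_2\le a^{-1/2}(a\Lambda)^{\eta/2}$. This is at most $1$ for $a\ge\Lambda$. For $1\le a<\Lambda$ it is at most $\Lambda^{\eta/2}\le C\Lambda^\eta(\ln a\Lambda)^{-1/\alpha}$.

For the lower bound we may assume $\varepsilon$ small in terms of $\alpha$. Take $x=\sqrt\Lambda$, and choose $\beta$ with $\varepsilon^{r-r^*}=\Lambda^{1/\alpha}$. Then $\Lambda^r\asymp\Lambda^{r^*}$, so
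$$H/\varphi(\beta)\asymp\Lambda^\eta,\qquad H/\varphi^*\asymp\Lambda^{\eta+1/\alpha},\qquad D_2\asymp\Lambda^\eta .$$
Also $\delta/h\le a(H/\varphi^*)^2\le a\Lambda^C$. Hence $D_1\ge c\Lambda^\eta(\ln a\Lambda)^{-1/\alpha}$. The last assertion follows, with $a<1$ covered by monotonicity in $\delta$. □

*Corollary 3.* By (2.1), $G(s)\asymp1$ for $0\le s\le1$, so $a\asymp1$. Put $n=\delta/h$. Pairs with $n<1$ contribute a bounded amount, by (2.4). For $n\ge1$,
$$D_1\asymp x^r\nu(1/n),\qquad D_2\asymp x\sqrt n\,\nu(e^{-x^2}).$$
Every fixed pair of reals $x,n\ge1$ occurs for all small $\varepsilon$, with $r\to r^*$. Thus $D$ stays bounded if and only if
$$\sup_{u,n\ge1}\min\{u^{r^*}\nu(1/n),\ u\sqrt n\,\nu(e^{-u^2})\}<\infty .$$
By (2.1), this supremum is at most $1/c$ if and only if $\Phi(cu\sqrt n)\le e^{u^2}$ whenever $u\ge1$ and $1\le n<\Phi(cu^{r^*})$. For $c\le c_0$ this is equivalent to (2.5), by left-continuity. □

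### 3.4. Proof of Theorem 3

*Lower bound.* Apply Lemma 2 with $\psi(\beta)=\varepsilon^r$, followed by Jensen's inequality. Part (ii) with $x=\sqrt p$ gives $c\sqrt{p/b}$.

In part (iii) take $x=p$, and choose $\beta$ so that $h=\delta e^{-p}$. For small $\varepsilon$ this $\beta$ lies in $(0,\beta^*]$, and it tends to $\beta^*$ as $\varepsilon\to0$. The two terms of the minimum, multiplied by $H$, are
$$p^r/e\qquad\text{and}\qquad p\,b^{-1/2}e^{p/2-\gamma p-1}\ge p/e .$$
This gives $cp^{r^*}$ for small $\varepsilon$.

*Upper bound.* Apply Lemma 3 with $y_j=pj$ and $T_0=\varepsilon\sqrt{p/\delta}=\varepsilon^{r^*}\sqrt{p/b}$. Then
$$E\|U\|^p\le T_0^p\sum_{j\ge2}(2/e)^{pj}\le3T_0^p,\qquad \|V'\|_I\le C(p^{r^*/2}\varepsilon^r+T_0).$$
If $z_j\le y_j$, then $\varepsilon\sqrt{2z_j/\delta}\le\sqrt{2j}\,T_0<T_j$. So (3.3) gives $T_j\le\varepsilon^r(2pj)^{r^*/2}$. Moreover $|A_j''|/\Delta\le6j4^{-j}$. Using $j\le pe^{j/p}$, we get
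$$\|V''\|_I^p\le\varepsilon^{rp}(2p^2)^{r^*p/2}\sum_j6j\,4^{-j}e^{j/2}\le(Cp^{r^*}\varepsilon^r)^p .$$
These bounds and (3.2) complete the proof. □

### 3.5. Proof of Theorem 4

*Lower bound.* Fix $\eta\in(0,1)$. Choose a smooth $\omega$, supported in $(-2,2)$, that equals the polynomial $Q$ on a neighbourhood of $[-1,1]$ and has $\|\omega\|_2\le(1+\eta)k_m$. Put $t_n=(4n-2)\delta$ for $n\le N=\lfloor1/(4\delta)\rfloor$. For $\vartheta\in\{-1,1\}^N$ define
$$f_\vartheta=A\sum_n\vartheta_n\,\omega\Big(\frac{\cdot-t_n}\delta\Big),\qquad A=\frac{\varepsilon\mu}{\sqrt\delta\,\|\omega\|_2},\qquad\mu=(1-\eta)\sqrt{2\ln(1/\delta)} .$$
Since $A\to0$, these functions lie in $\Sigma(\delta)$ for small $\varepsilon$, as in Lemma 2(ii). On a small interval $E_n$ around $t_n$ we have $\beta_{f_\vartheta}=\beta^*$ and $\vartheta_nf_\vartheta\ge(1-\eta)Ak_m^2$.

Under the uniform prior, the probability that any rule recovers all the signs is at most $(1-P(\zeta>\mu))^N$, where $\zeta\sim N(0,1)$. This tends to $0$. Apply this to the rule that takes the majority sign of $\tilde f$ on $E_n$. We obtain
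$$\mathcal R_1\ge(1-o(1))\frac{(1-\eta)Ak_m^2}{\varphi^*}\ge(1-o(1))\frac{(1-\eta)^2}{1+\eta}\,S_\varepsilon .$$
Now let $\eta\to0$.

*Upper bound.* Construct $\hat f$ with $T_0=\varepsilon\sqrt{\Lambda/\delta}\le1$ and $y_j=3(\Lambda+j)$. As in (3.7), the sets $A_j'$ and $A_j''$ are empty unless $z_j\le C\Lambda$. Lemma 3 and (3.3) therefore give
$$|\hat f-f|\le C_1\big(T_0+\varphi(\beta_f(\cdot,\delta))+U\big).$$
Moreover,
$$E\|U\|\le\sum_jT_j\cdot2\varepsilon^{-2}e^{-y_j}\le C\varepsilon\le C\varphi^*.$$

Put
$$\bar f(t)=\frac1\delta\int_{t-\delta}^{t+\delta}Q\Big(\frac{u-t}\delta\Big)\,dX(u).$$
Let $\check f(t)$ be the point of $[\hat f(t)-2C_1T_0,\ \hat f(t)+2C_1T_0]$ nearest to $\bar f(t)$.

Fix $t$ and write $\beta=\beta_f(t,\delta)$. The kernel $Q$ reproduces polynomials of degree $m$, so the bias of $\bar f(t)$ is at most $C\delta^\beta$. Its stochastic part is $\varepsilon\delta^{-1/2}Z(t/\delta)$, where $Z$ is a centred stationary Gaussian process with variance $k_m^2$ and $E(Z(s)-Z(s'))^2\le C|s-s'|$. There are two cases.

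- If $\varphi(\beta)>T_0$, then $|\check f-f|\le4C_1\varphi(\beta)+C_1U$ at $t$.
- If $\varphi(\beta)\le T_0$, then $f(t)$ is within $C_1U$ of the interval above, so $|\check f-f|\le|\bar f-f|+C_1U$ at $t$. In this case (2.2) gives $\delta\le h(\beta,\sqrt\Lambda)$, so $\delta^\beta\le\varphi(\beta)$.

Since $\varepsilon/(\sqrt\delta\,\varphi^*)=(a\Lambda)^{-1/2}$, it follows that
$$\mathcal R_1\le C+(a\Lambda)^{-1/2}\,E\sup_{[0,1/\delta]}|Z| .$$

Let $Y$ be the supremum of $|Z|$ over an interval of length at most one. Dudley's entropy bound gives $EY\le C$. Gaussian concentration gives $Ee^{\lambda(Y-EY)}\le e^{\lambda^2k_m^2/2}$; see [12] for both. The maximum of $\lceil1/\delta\rceil$ such variables therefore has mean at most $C+k_m\sqrt{2\ln\lceil1/\delta\rceil}$. This proves the upper bound.

Finally, for fixed $a$ we have $\sqrt a\,S_\varepsilon\to2k_m/\sqrt{2\beta^*+1}$. The lower bound and monotonicity in $\delta$ show that this value of $C_1'$ is valid. Letting $a\to0$ in the upper bound shows that no larger value is. □
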